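# How Much Can Tailoring Gain? Sharp Exponents for Class Probability Estimation under Many Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the model is correct, how much is gained by tailoring a class probability estimate to the proper scoring rule that will judge it? We answer this question up to logarithmic factors. The answer is a worst case over all models with known predictor distribution and all finite families of rules whose weight measures have mass at most one. Suppose that $n$ observations give each rule an estimate of its own, and that the largest of the resulting excess risks has expectation at most $r$.

- One estimate based on $2n$ observations attains excess risk of order $r+\min\{r^{1/2}n^{-1/4},\,r^{4/5}\}$ for all the rules at once, up to a factor $\log(1/r)$.
- Examples show that both terms of the minimum are sharp up to logarithms. Thus tailoring gains at most a logarithm over $r$ when $r\ge n^{-1/2}$, but it can gain a power of $n$ at every faster polynomial rate. At $r=1/n$ the largest gain is $n^{1/5}$.
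- If the tailored estimates must be merged pointwise, without further data or knowledge of the predictor distribution, the best possible order is $r^{3/4}$, again up to logarithms.

**Keywords:** Proper scoring rules, tailoring, cost-weighted misclassification, Bregman distances, minimax lower bounds, omniprediction, random search trees.

## 1 Introduction

Let $Y$ be a binary response and $X$ a predictor with distribution $\mu$, and write $\eta(x)=P[Y=1\mid X=x]$. Buja, Stuetzle and Shen (2005), abbreviated **BSS**, interpret a proper scoring rule as a mixture of cost-weighted misclassification losses with a weight measure $\omega(dc)$. They propose to tailor the fit by placing $\omega$ on the costs that matter. When several weight measures are of interest, there are two ways to proceed:

- *Tailored estimation:* produce a separate estimate $\hat q_\omega$ for each $\omega$.
- *Common estimation:* produce one estimate $\hat q$ and let every $\omega$ judge it.

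We use "tailored" in the wide sense: $\hat q_\omega$ is any estimator that may depend on $\omega$. It need not minimize the empirical score.

The case that BSS and Hand and Vinciotti (2003) make for tailoring rests on model bias. With a correct model, all rules aim at the same $\eta$, and one might expect a good common estimate to serve them all. We show that this expectation is false, and we determine by how much it can fail.

Suppose that $\mu$ is known, that there are finitely many rules, each of mass at most one, and that the tailored estimates jointly attain excess risk $r=n^{-a}$. The best common estimate, given $2n$ observations, can exceed $r$ by the following factor and no more, up to logarithms:

| Tailored rate $n^{-a}$ | Largest gain from tailoring |
|---|---|
| $0<a\le 1/2$ | at most logarithmic |
| $1/2<a\le 5/6$ | $n^{(2a-1)/4}$ |
| $a\ge 5/6$ | $n^{a/5}$ |

The mixture representation drives both directions of the proof:

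- **Examples** (Sections 3 and 4). We arrange $k^2$ costs in "rows" and "columns" of size $k$. Each row and each column is both a rule and a possible truth. A row meets a column once, so a tailored estimate errs at no more than one of its $k$ costs. A common estimate must take sides at every cost.
- **Merging** (Sections 5 to 8). We locate $\eta(x)$ by a binary search whose comparisons are answered by the tailored estimates. The costs to be queried are drawn from the weight measures themselves. The resulting bounds do not depend on the number of rules.

The closest earlier work concerns *omniprediction* (Gopalan et al. 2022). Okoroafor, Kleinberg and Kim (2025) and Gibbs and Tibshirani (2025) show that one predictor can compete with a VC class under all bounded proper losses at essentially the worst-case rate for a single loss. The latter authors merge one fit per cost at an additive price of about $n^{-1/2}$. Our results describe what happens below that level.

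For online forecasting without predictors, Frongillo et al. (2026) study adaptation to the loss, and a recent preprint [13] obtains the minimax regret of every proper loss simultaneously, up to a logarithmic factor. Our Theorem 1 shows that the analogous statement fails for estimation with predictors. Liu, Luo and Ratliff (2026) prove an online omniprediction lower bound of order $T^{1/3}$ for Lipschitz proper losses. Like us, they use irregular weight functions. Their bound is a rate for one class of losses, whereas ours is relative to the tailored risk and is matched by an upper bound over all models and families.

Several of our tools are borrowed. Recovering probabilities from cost-weighted classifiers goes back to Langford and Zadrozny (2005) and Mease, Wyner and Buja (2007). The square root that appears in Section 7 parallels the stretch of universal set cover (Jia et al. 2005). Other debts are noted where they arise.

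## 2 Excess risks of tailored and common estimates

The excess-over-Bayes $\mathbf B_c(\eta|q)$ at cost $c$ equals $|\eta-c|$ if exactly one of $\eta$ and $q$ exceeds $c$, and zero otherwise. For a function $q$ with values in $[0,1]$, put

$$\mathcal B_c(q)=\mathbf E\,\mathbf B_c(\eta(X)|q(X)),\qquad \mathcal B_\omega(q)=\int \mathcal B_c(q)\,\omega(dc).$$

By Section 20 of BSS, $\mathcal B_\omega(q)$ is the excess risk of $q$ under the proper scoring rule with weight measure $\omega$. Lebesgue measure gives $\frac12\mathbf E(\eta-q)^2$.

By a **rule** we mean a measure $\omega$ on $(0,1)$ of mass at most one. This covers squared error loss, cost-weighted misclassification losses and Beta densities. It excludes log-loss and boosting loss. Throughout, $\mathcal W$ is a finite family of rules and $C$ denotes an absolute constant.

A **model** consists of a known $\mu$ and a set $\mathcal M$ of functions that contains the true $\eta$. For estimators based on $n$ independent observations, define

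$$T_n=\inf_{(\hat q_\omega)}\ \sup_{\eta\in\mathcal M}\ \mathbf E\max_{\omega\in\mathcal W}\mathcal B_\omega(\hat q_\omega),\qquad 
S_n=\inf_{\hat q}\ \sup_{\eta\in\mathcal M}\ \mathbf E\max_{\omega\in\mathcal W}\mathcal B_\omega(\hat q).$$

The two quantities differ only in whether the estimate may depend on the rule.

Our examples share one layout. The predictor is uniform on $\{1,\dots,N\}$, and point $j$ is assigned the cost

$$c_j=\frac14+\frac{2j-1}{4N}.$$

All class probabilities and tailored estimates at $j$ lie within $1/(8N)$ of $c_j$. They therefore lie in $(1/4,3/4)$, and for a tailored estimate only point $j$ contributes to $\mathcal B_{c_j}$.

If $P_0,P,P'$ are the laws of the sample under $\eta_0,\eta,\eta'$, a direct calculation gives

$$\mathbf E_0\Big[\frac{dP}{dP_0}\frac{dP'}{dP_0}\Big]=\Big(1+\frac1N\sum_j\frac{(\eta(j)-\eta_0(j))(\eta'(j)-\eta_0(j))}{\eta_0(j)(1-\eta_0(j))}\Big)^n.\tag{1}$$

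The denominators in the sum are at least $3/16$. We also use that total variation distance is at most $\frac12\sqrt{\chi^2}$.

## 3 Squared error loss can conflict with misclassification losses

A polynomial gain already occurs among the standard rules.

**Proposition 1:** *Let $k$ be an integer with $k^9\ge2n$, and let $N=k^3$. There is a finite model in which tailored estimates attain excess risk at most $r_0=k^{-9}/32$ under Lebesgue measure and at most $r_1=k^{-7}/8$ under each point mass $\delta_{c_i}$. Every common estimator has worst-case expected excess risk at least $kr_0/16$ under Lebesgue measure, or at least $kr_1/2$ under some $\delta_{c_i}$.*

**Proof:** Put $t=1/(8N)$ and $\eta_0(j)=c_j+t/k$. For $i=1,\dots,N$, let $\eta_i$ agree with $\eta_0$ except that $\eta_i(i)=c_i-t$. Under Lebesgue measure, the fixed estimate $\eta_0$ has excess risk at most $(2t)^2/(2N)=r_0$. Under $\delta_{c_i}$, the fixed estimate $\eta_i$ has excess risk at most $t/(kN)=r_1$.

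By (1), $\chi^2(P_i,P_0)\le\exp(n/(3N^3))-1<1/4$, so $P_i$ and $P_0$ are within $1/4$ in total variation.

If $P_0[\hat q(i)\le c_i]\ge1/4$ for all $i$, then the Lebesgue risk at $\eta_0$ is at least $t^2/(8k^2)=kr_0/16$. Otherwise $P_i[\hat q(i)>c_i]\ge1/2$ for some $i$, and the $\delta_{c_i}$ risk at $\eta_i$ is at least $t/(2N)=kr_1/2$. $\square$

For $k\asymp n^{1/9}$ the tailored bounds are of order $1/n$ and $n^{-7/9}$, and a common estimate misses one of them by a factor of order $n^{1/9}$. To reach the largest possible gain we turn to weight measures with many peaks.

## 4 A lower bound from rows and columns

**Theorem 1:** *Let $k=2^D$ with $D\ge1$, and let $r>0$ satisfy*

$$8rk^5\le1,\qquad 150\,nr^2k^4D\le1.\tag{2}$$

*There are a finite model, a finite family $\mathcal W$ of probability measures, and fixed functions $q_\omega$ such that $\mathcal B_\omega(q_\omega)\le r$ for all $\omega\in\mathcal W$ and all $\eta\in\mathcal M$. Yet every estimator based on $n$ observations, randomized or not, satisfies*

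$$\max_{\eta\in\mathcal M}\ \max_{\omega\in\mathcal W}\ \mathbf E\,\mathcal B_\omega(\hat q)\ \ge\ kr/4 .$$

The ordinary rows and columns of a $k\times k$ array would give a weaker result, because they are few and therefore easy to detect. We use instead the minterms and maxterms of an AND–OR tree (see Karchmer et al. 1993). We bound their detectability by the second moment method of combinatorial testing (Addario-Berry et al. 2010).

**Proof:** *Rows and columns.* A block of order 0 is a single point, which is its only row set and its only column set. A block of order $l$ is a $2\times2$ array of blocks of order $l-1$. To form a *row set*, choose one row of the array and a row set in each of its two blocks. Column sets are formed in the same way from a column.

Identify the $N=k^2$ predictor values with a block of order $D$. By induction, every row set $A$ and every column set $B$ satisfy

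$$|A|=|B|=k,\qquad |A\cap B|=1 .$$

When all choices are uniform and independent, each point belongs to $A$ with probability $1/k$, and likewise to $B$.

*The model and the rules.* Put $t=rk^3$, so that $t\le1/(8N)$ by (2). The model consists of the functions

$$\eta_A(j)=c_j-t\,1_{[j\in A]},\qquad \eta_B(j)=c_j+t\,1_{[j\in B]}.$$

For each row or column set $S$, let $\omega_S$ be uniform on $\{c_j:j\in S\}$. Give every row rule the estimate $q^-(j)=c_j-t$ and every column rule the estimate $q^+(j)=c_j+t$.

Under $\omega_A$, the estimate $q^-$ has no excess risk when the truth is a row set. When the truth is a column set $B$, it pays only at the point $A\cap B$, for a total of $t/(kN)=r$. Column rules are symmetric.

*The data do not reveal the side.* Let $P_0$ be the law of the sample under $\eta_0(j)=c_j$. Let $P_j^-$ be its law under $\eta_A$, averaged over random row sets conditioned to contain $j$. Define $P_j^+$ from column sets in the same way.

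Put $\sigma=1/(25D)$. By (2), $16nt^2/(3N)\le\sigma$. Hence (1) gives

$$1+\chi^2(P_j^-,P_0)\le\mathbf E\,e^{\sigma|A\cap A'|},$$

where $A$ and $A'$ are independent row sets conditioned to contain $j$.

The conditioning fixes the row in every block that contains $j$. It leaves independent, unconditioned row sets in one neighboring block of each order $0,\dots,D-1$. Therefore

$$|A\cap A'|=1+Z_0+\dots+Z_{D-1},$$

where the $Z_l$ are independent and $Z_l$ is the overlap of two independent row sets of order $l$.

Two such sets choose the same row with probability $1/2$. So $u_l=\mathbf Ee^{\sigma Z_l}-1$ satisfies

$$u_0=e^\sigma-1\le2\sigma,\qquad u_l=u_{l-1}+\tfrac12u_{l-1}^2 .$$

It follows that $1/u_l\ge1/u_{l-1}-1/2$, and hence $u_l\le4\sigma$ for $l\le D$. Thus

$$1+\chi^2(P_j^-,P_0)\le e^{\sigma+4D\sigma}\le e^{1/5}<5/4 .$$

The same bound holds for $P_j^+$. Both laws are within $1/4$ of $P_0$ in total variation, so for every $c$,

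$$P_j^-[\hat q(j)>c]+P_j^+[\hat q(j)\le c]\ge\tfrac12.\tag{3}$$

*The risk of a common estimate.* Draw $A$ at random, take $\eta_A$ as the truth, and judge by $\omega_A$. The average risk is at least

$$\sum_jP[j\in A]\,\frac{t}{kN}\,P_j^-[\hat q(j)>c_j]=\frac{t}{N^2}\sum_jP_j^-[\hat q(j)>c_j].$$

Add the corresponding bound for column sets. By (3) the sum is at least $t/(2N)$. One of the two averages is therefore at least $t/(4N)=kr/4$. $\square$

Two remarks show that the example is not an artifact of its discrete form.

- **The model can be convex.** Excess risk is convex in $\eta$, so the theorem also holds for the convex hull of $\mathcal M$.
- **The rules can be smooth and strict.** Replace each atom $c_j$ by a Beta density with mean $c_j$ and variance tending to zero. The tailored risks converge, because $c\mapsto\mathcal B_c(q^\pm)$ is bounded and continuous at each $c_j$. The lower bound converges because (3) holds for every $c$, and for $|c-c_j|\le\delta<t$ an error at $j$ costs at least $t-\delta$.

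The gap widens if the merging procedure cannot adapt to $\mu$. Call $q$ a **pointwise merger** if $q(x)=\Gamma((q_\omega(x))_{\omega\in\mathcal W})$ for a fixed map $\Gamma:[0,1]^{\mathcal W}\to[0,1]$.

**Proposition 2:** *Let $k=2^D$ with $D\ge1$, and let $r=1/(8k^4)$. There are $\mathcal W$ and $(q_\omega)$ such that, for every pointwise merger $q$, some pair $(\mu,\eta)$ has $\max_\omega\mathcal B_\omega(q_\omega)\le r$ and $\max_\omega\mathcal B_\omega(q)\ge r^{3/4}/4$.*

**Proof:** Use the construction above with $t=1/(8N)$, but pair $\eta_S$ with the uniform distribution on $S$. The tailored risks are at most $t/k^2=r$.

The function $q$ is the same for all $S$, and at each $j$ either $q(j)>c_j$ or $q(j)\le c_j$. The row and column averages therefore sum to at least $t/k$. One of them is at least $kr/2\ge r^{3/4}/4$. $\square$

## 5 Tailored estimates can be merged by binary search

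We now show that these examples are extremal up to logarithms. Fix functions $(q_\omega)_{\omega\in\mathcal W}$ and a number $0<r\le1/3$, and put

$$R=\max_\omega\mathcal B_\omega(q_\omega),\qquad \rho=1+R/r,\qquad L=\log(1/r).$$

The constructions use $r$, but they use neither $R$ nor $\eta$.

**Theorem 2:**

*(a) There is a pointwise merger $q$, with $\Gamma$ depending only on $\mathcal W$ and $r$, such that*
$$\max_\omega\mathcal B_\omega(q)\le C\rho\,(rL)^{3/4}.$$

*(b) Given $\mu$, one can construct $q$ such that*
$$\max_\omega\mathcal B_\omega(q)\le C\rho\,(rL)^{4/5}.$$

*(c) Given $\mu$ and $n\ge1$ independent observations, one can construct $\hat q$ such that*
$$\mathbf E\max_\omega\mathcal B_\omega(\hat q)\le C\rho L\,(r+r^{1/2}n^{-1/4}).$$

We construct randomized estimates and then remove the randomization as follows.

**Lemma 1:** *Let $\tilde q$ be a random function and let $q(x)$ be the lower median of $\tilde q(x)$. Then $\mathcal B_\omega(q)\le2\,\mathbf E\,\mathcal B_\omega(\tilde q)$ for every $\omega$ and every $\eta$.*

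**Proof:** For each $x$ and $c$, the value $\tilde q(x)$ gives the same classification at $c$ as $q(x)$ with probability at least $1/2$. Integrate over $x$ and $c$. $\square$

A **search tree** has open intervals as nodes and $(0,1)$ as root. An inner node $I=(a,b)$ carries a *pivot*, which consists of a rule $\omega_I$ and a cost $c_I\in I$. Its children are $(a,c_I)$ and $(c_I,b)$. A point $x$ moves to the right child if $q_{\omega_I}(x)>c_I$, and to the left child otherwise.

Write $\mathcal X_I$ for the set of points that reach $I$, and $|I|$ for the length of $I$. Put

$$\mu_I=\mu(\mathcal X_I),\qquad e_I=\mathcal B_{c_I}(q_{\omega_I}),\qquad \eta_I=\min(\max(\eta,a),b).$$

**Lemma 2:** *Suppose that $q$ maps $\mathcal X_I$ into $(a,b]$ for every leaf $I=(a,b)$. Then*

$$\mathcal B_\omega(q)\le\sum_{J\text{ inner}}\omega(J)\,e_J+\sum_{I\text{ leaf}}\ell_I,\tag{4}$$

*where*

$$\ell_I=\int_I\mathbf E\big[1_{[X\in\mathcal X_I]}\,\mathbf B_c(\eta_I(X)|q(X))\big]\,\omega(dc)\ \le\ \omega(I)\,\mu_I\,|I| .$$

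**Proof:** Fix $c$ and $x$ with $\eta(x)\le c<q(x)$. The case $q(x)\le c<\eta(x)$ is its mirror image.

Suppose first that the leaf reached by $x$ does not contain $c$. Let $J$ be the last node on the route of $x$ that contains $c$. Since $q(x)>c$, the point moved right at $J$, and $c\le c_J$. Then $\eta(x)\le c_J<q_{\omega_J}(x)$. So the pivot of $J$ loses $c_J-\eta(x)\ge c-\eta(x)$ at $x$.

Suppose next that $x$ reaches a leaf $I=(a,b)$ that contains $c$. Then

$$c-\eta(x)=\mathbf B_c(\eta_I(x)|q(x))+(a-\eta(x))_+ .$$

If the last term is positive, then $a=c_J$ for an ancestor $J$ at which $x$ moved right. That pivot loses exactly $a-\eta(x)$ at $x$.

In both cases the node $J$ that is charged contains $c$. Integrating over $x$ and $c$ gives (4). $\square$

## 6 Random pivots drawn from the weight measures

Fix $p\in\{2,3\}$ and put $p'=p/(p-1)$ and $d=\lceil15L\rceil$. For a strictly positive probability vector $\pi$ on $\mathcal W$, define

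$$\Phi(I)=\sum_\omega\pi(\omega)\,\omega(I)^p,\qquad g_I(\omega)=\frac{\omega(I)}{\Phi(I)^{1/p}} .$$

Grow a complete random tree of depth $d$. At node $I$, draw $\omega_I=\omega$ with probability $\pi(\omega)g_I(\omega)^p$. Then draw $c_I$ from $\omega_I$ conditioned on $I$. If $\Phi(I)=0$, no rule gives mass to $I$; in that case put $g_I=0$ and pivot at the midpoint with a fixed rule. In all cases,

$$\sum_\omega\pi(\omega)\,g_I(\omega)^p\le1.\tag{5}$$

We prune this tree by a *splitting condition* on $(I,\mu_I,\omega)$. A node is inner if it has depth less than $d$ and if it and all its ancestors meet the condition. The set $\mathcal I_l$ of inner nodes at depth $l$ is then determined by the pivots at smaller depths. Put

$$G(\pi,\omega)=\sum_{l<d}\mathbf E\Big(\sum_{I\in\mathcal I_l}g_I(\omega)^{p'}\Big)^{1/p'},\qquad 
\Lambda(\pi,\omega)=\mathbf E\sum_{I\text{ at depth }d}\omega(I)\,|I| .$$

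Sums over a given depth refer to the complete tree.

**Lemma 3:** *For every $\omega$ we have $\mathbf E\sum_{J\text{ inner}}\omega(J)e_J\le R\,G(\pi,\omega)$. Moreover, $\sum_\omega\pi(\omega)\Lambda(\pi,\omega)\le r$.*

**Proof:** Put $\beta_I(\omega')=\int_I\mathcal B_c(q_{\omega'})\,\omega'(dc)$. Nodes of equal depth are disjoint, so $\sum_{I\in\mathcal I_l}\beta_I(\omega')\le R$. Conditionally on the pivots at depths less than $l$,

$$\begin{aligned}
\mathbf E\sum_{I\in\mathcal I_l}\omega(I)e_I
&=\sum_{\omega'}\pi(\omega')\sum_{I\in\mathcal I_l}g_I(\omega)\,g_I(\omega')^{p-1}\beta_I(\omega')\\
&\le R\sum_{\omega'}\pi(\omega')\Big(\sum_{I\in\mathcal I_l}g_I(\omega)^{p'}g_I(\omega')^{p}\Big)^{1/p'}\\
&\le R\Big(\sum_{I\in\mathcal I_l}g_I(\omega)^{p'}\Big)^{1/p'} .
\end{aligned}$$

The first inequality bounds a maximum by a $p'$-norm. The second uses Jensen's inequality and (5). Summing over $l$ proves the first claim.

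For the second claim, let $\nu$ be the law of $c_I$ given $I$, and let $I_0,I_1$ be the children of $I$. From $\omega(I_i)^p\le\omega(I)^{p-1}\omega(I_i)$ we get $\Phi(I_i)\le\Phi(I)\,\nu(I_i)$.

Now $\mathbf E\,\nu(I_0)^2$ is the probability that the first of three independent draws from $\nu$ is strictly the largest. It is at most $1/3$, and the same bound holds for $I_1$. Hence

$$\mathbf E\sum_{I\text{ at depth }d}\Phi(I)^2\le(2/3)^d .$$

The lengths at depth $d$ sum to one, and $\sum_\omega\pi(\omega)\omega(I)\le\Phi(I)^{1/p}$. By Jensen's inequality,

$$\sum_\omega\pi(\omega)\Lambda(\pi,\omega)\le\mathbf E\max_{I\text{ at depth }d}\Phi(I)^{1/p}\le(2/3)^{d/(2p)}\le r.\qquad\square$$

Lemma 3 leads to bounds that hold on average over $\omega\sim\pi$. A minimax argument makes them hold for every rule.

**Lemma 4:** *Suppose that $V\ge1$ and $\sum_\omega\pi(\omega)G(\pi,\omega)\le V$ for every $\pi$. Then $\pi$ can be drawn from a finitely supported distribution, depending only on $r,V,G$ and $\Lambda$, so that for every $\omega$,*

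$$\mathbf E\Big[\sum_{J\text{ inner}}\omega(J)e_J+\sum_{I\text{ at depth }d}\omega(I)|I|\Big]\le6\rho\,rV.\tag{6}$$

**Proof:** Put $K=rG+\Lambda$. By Lemma 3, $\sum_\omega\pi(\omega)K(\pi,\omega)\le2rV$.

Suppose that no convex combination of the vectors $K(\pi,\cdot)$ has all coordinates below $6rV$. The separating hyperplane theorem then gives a probability vector $\pi'$ with $\sum_\omega\pi'(\omega)K(\pi,\omega)\ge6rV$ for all $\pi$. But for $\pi\ge\pi'/2$ the left side is at most $4rV$, a contradiction.

Use such a convex combination as the distribution of $\pi$. Since $RG+\Lambda\le\rho K$, Lemma 3 gives (6). $\square$

The vectors $\pi$ and their probabilities can be taken rational. Choosing the first suitable mixture in a fixed enumeration makes the construction measurable when the $q_\omega$ are random.

## 7 Merging without further observations

For parts (a) and (b) of Theorem 2, let $\tilde q(x)$ be the right endpoint of the node that $x$ reaches at depth $d$. This function meets the hypothesis of Lemma 2 for every pruning. The pruning may therefore depend on the rule being analyzed.

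**Proof of Theorem 2(a):** Take $p=3$ and $U=(rd)^{3/4}$. Split a node when $\omega(I)|I|>U$. Then

$$\sum_{I\in\mathcal I_l}\frac1{|I|}\le\sum_{I\in\mathcal I_l}\frac{\omega(I)}U\le\frac1U .$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_{I\in\mathcal I_l}g_I(\omega)^{3/2}\Big)^{2/3}\le U^{-1/3}\Big(\sum_{I\text{ at depth }l}|I|\,g_I(\omega)^3\Big)^{1/3}.$$

By (5) and Jensen's inequality, the $\pi$-average of the last factor is at most one. So Lemma 4 applies with $V=dU^{-1/3}=U/r$.

Leaves at depth $d$ are covered by (6). The other leaves fail the splitting condition, so their terms in (4) sum to at most $\sum_IU\mu_I\le U$. Thus $\mathbf E\,\mathcal B_\omega(\tilde q)\le7\rho U$ for all $\omega$, and Lemma 1 gives the bound.

Here $G$ and $\Lambda$ depend only on $\mathcal W$ and $r$. The median of $\tilde q(x)$ is therefore a fixed function of the values $q_\omega(x)$. $\square$

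For the remaining parts we take $p=2$ and a splitting condition that does not involve $\omega$. If it allows at most $M$ inner nodes at each depth, then (5) and Jensen's inequality give

$$\sum_\omega\pi(\omega)\,G(\pi,\omega)\le d\sqrt M.\tag{7}$$

**Proof of Theorem 2(b):** Put $U=(rd)^{4/5}$ and split when $\mu_I|I|>U$. At each depth, $\sum_I\sqrt{\mu_I|I|}\le1$ by Cauchy–Schwarz. So there are at most $U^{-1/2}$ inner nodes at that depth. By (7), Lemma 4 applies with $V=dU^{-1/4}=U/r$.

Leaves of depth less than $d$ contribute at most $\sum_I\omega(I)U\le U$ to (4). Again $\mathbf E\,\mathcal B_\omega(\tilde q)\le7\rho U$, and Lemma 1 completes the proof. $\square$

## 8 Merging with further observations

For part (c) we stop the search once a node has small probability and let the data decide the rest.

If $n>r^{-2}$, keep only $\lfloor r^{-2}\rfloor$ observations. For that sample size $r^{1/2}n^{-1/4}\le2r$, so it suffices to treat $n\le r^{-2}$. Put

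$$M=\frac1{r\sqrt n},\qquad s=\sqrt{M/n},\qquad U=r^{1/2}n^{-1/4}.$$

Then

$$r\le U=r\sqrt M=\frac sM=\frac1{ns},\qquad \frac1s\le\frac1r.\tag{8}$$

Split a node when $\mu_I>1/M$. By (7), Lemma 4 applies with $V=d\sqrt M$, and the right side of (6) is $6\rho dU$. This covers the inner nodes and the leaves with $\mu_I>1/M$, all of which lie at depth $d$. Call the other leaves *light*.

Fix the tree. In a light leaf $I=(a,b)$, take the grid points $a+s,a+2s,\dots$ that are less than $b$. Denote the grid points of all light leaves by $z_1,\dots,z_m$. The leaves are disjoint, so $m\le1/s$.

Each $z_j\in I$ has a cell $C_j=I\cap[z_j,z_j+s)$ and a region $\mathcal X_j=\mathcal X_I$. A function $\theta$ with values in $[0,1]$ represents a randomized classifier. Its excess risk on $\mathcal X_j$ at cost $z_j$ is

$$b_j(\theta)=\mathbf E\,1_{[X\in\mathcal X_j]}\big[\theta\,(z_j-\eta)_++(1-\theta)(\eta-z_j)_+\big].$$

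Replacing $z_j$ by any $c\in C_j$ changes this quantity by at most $s/M=U$.

For a vector $\theta=(\theta_j)$ and a set $S$ of indices, write $b_S(\theta)=\sum_{j\in S}b_j(\theta_j)$. Call $\theta$ *monotone* if, for each light leaf $I$ and each $x\in\mathcal X_I$, the values $\theta_j(x)$ are nonincreasing along the grid of $I$.

**Lemma 5:** *Let $m\ge1$. For each nonempty $S\subset\{1,\dots,m\}$, let randomized classifiers $h^S=(h^S_j)_{j\in S}$ be given. From $n$ observations one can construct a monotone $\hat\theta$ such that, for all $S$ simultaneously,*

$$b_S(\hat\theta)\le3\,b_S(h^S)+|S|\,U\,\big[1+128\,(2\log(2m)+Z)\big],$$

*where $Z\ge0$ is a random variable with $\mathbf EZ\le1$.*

The proof follows the two-player scheme used in omniprediction (see Gibbs and Tibshirani 2025). The weights are those of Cesa-Bianchi, Mansour and Stoltz (2007), and the response to them is the sorting step of Langford and Zadrozny (2005). The variance bound (9) is what takes the error below $n^{-1/2}$.

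**Proof:** *A variance bound.* For fixed $\theta$, put

$$\Delta_S=\sum_{j\in S}1_{[X\in\mathcal X_j]}\,(\theta_j(X)-h_j^S(X))\,(z_j-Y).$$

Then $\mathbf E\Delta_S=b_S(\theta)-b_S(h^S)$. Also $|\Delta_S|\le v\le m$, where $v=\sum_{j\in S}v_j$ and $v_j=1_{[X\in\mathcal X_j]}|\theta_j(X)-h^S_j(X)|$.

Suppose $v>4$. At most $v/4+1\le v/2$ grid points of the leaf of $X$ lie within $sv/8$ of $\eta(X)$. Since each $v_j\le1$,

$$\sum_{j\in S}v_j\,|\eta(X)-z_j|\ge\frac v2\cdot\frac{sv}8 .$$

Comparing both classifiers with $1_{[\eta>z_j]}$ shows that the left side has expectation at most $b_S(\theta)+b_S(h^S)$. Finally, $P[v>0]\le|S|/M$. Hence

$$\mathbf E\Delta_S^2\le\frac{16|S|}M+\frac{16}s\big(b_S(\theta)+b_S(h^S)\big).\tag{9}$$

*The estimator.* Put $\lambda=s/64$ and $p_S=(2m)^{-|S|}$. Then $|\lambda\Delta_S|\le1/64$ and $\sum_Sp_S\le e^{1/2}-1<1$.

Start with weights $W_S=p_S$ and process the observations in order. Before observation $i$, put

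$$\nu_j=\sum_{S\ni j}W_S,\qquad \bar h_j=\frac1{\nu_j}\sum_{S\ni j}W_Sh_j^S .$$

For $x\in\mathcal X_I$, define $\theta^i(x)$ along the grid of $I$ to have the form $(1,\dots,1,*,0,\dots,0)$, with $*\in[0,1]$. Choose it so that $\sum_j\nu_j(\theta_j^i(x)-\bar h_j(x))=0$, where the sum runs over that grid.

Let $\Delta_S^i$ be the value of $\Delta_S$ for $\theta^i$ at observation $i$. Multiply $W_S$ by $1+\lambda\Delta_S^i$. The final estimate is $\hat\theta=\frac1n\sum_i\theta^i$, which is monotone.

*The total weight never grows.* If $X_i$ reaches no light leaf, all $\Delta^i_S$ vanish. Otherwise let $z_*$ be the grid point at the starred position. Summing over the grid of that leaf,

$$\sum_SW_S\Delta_S^i=\sum_j\nu_j(\theta_j^i-\bar h_j)(z_j-Y_i)=\sum_j\nu_j(\theta_j^i-\bar h_j)(z_j-z_*)\le0,$$

because each term of the last sum is nonpositive. Consequently $\prod_i(1+\lambda\Delta_S^i)\le1/p_S$ for every $S$.

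*From the sample to the population.* Let $\mathbf E_i$ denote expectation given the first $i-1$ observations. The variable

$$Q_S=\prod_{i=1}^n\frac{(1+\lambda\Delta_S^i)^{-1}}{\mathbf E_i(1+\lambda\Delta_S^i)^{-1}}$$

has mean one. So $Z=\sum_Sp_SQ_S$ has mean at most one. Using $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, we obtain

$$\sum_i\big(\lambda\mathbf E_i\Delta_S^i-2\lambda^2\mathbf E_i(\Delta_S^i)^2\big)\le\log\frac{Q_S}{p_S}\le2|S|\log(2m)+Z .$$

By (9), and because $b_S$ is affine, the left side is at least

$$\frac{\lambda n}2\Big(b_S(\hat\theta)-3\,b_S(h^S)-\frac{s|S|}M\Big).$$

Rearranging and using (8) proves the lemma. $\square$

**Proof of Theorem 2(c):** We first choose the classifiers $h^S$. When $\omega(C_j)>0$, put

$$h_j^\omega(x)=\frac{\omega\{c\in C_j:q_\omega(x)>c\}}{\omega(C_j)},$$

and put $h^\omega_j=0$ otherwise. Then $\sum_j\omega(C_j)\,b_j(h_j^\omega)\le R+U$.

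For each $S$, let $w_S=\max_\omega\min_{j\in S}\omega(C_j)$, and let $h^S$ be $h^\omega$ for a maximizing rule. It follows that

$$w_S\,b_S(h^S)\le R+U.$$

Let $\hat\theta$ be the estimate given by Lemma 5.

Now take any $\omega\in\mathcal W$ and put $S(u)=\{j:\omega(C_j)\ge u\}$. Then $\int_0^1|S(u)|\,du\le1$. When $S(u)$ is nonempty we have $w_{S(u)}\ge u$, so

$$b_{S(u)}(h^{S(u)})\le\min\{m,\ (R+U)/u\}.$$

Use the first bound for $u<r^2$ and the second for $u\ge r^2$. Since $m\le1/r$, Lemma 5 yields

$$\begin{aligned}
\sum_j\omega(C_j)\,b_j(\hat\theta_j)&=\int_0^1b_{S(u)}(\hat\theta)\,du\\
&\le3r+6(R+U)L+CU(L+Z)\ \le\ C\rho\,U(L+Z).
\end{aligned}\tag{10}$$

If $m=0$, the sum is empty and (10) holds with $Z=0$.

Next we turn $\hat\theta$ into a probability estimate. Draw $\xi$ uniformly from $(0,1)$. For $x$ in a light leaf $(a,b)$, let $\tilde q(x)$ be the smallest grid point $z_j$ of that leaf with $\hat\theta_j(x)<\xi$, or $b$ if there is none. On the other leaves, use the right endpoint. Then $\tilde q$ meets the hypothesis of Lemma 2.

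For $x\in\mathcal X_j$ and $c\in C_j$, we have $P_\xi[\tilde q(x)>c]=\hat\theta_j(x)$. A cost $c$ of the leaf that lies in no cell satisfies $c<a+s$ and $c<\tilde q(x)$, so that $\mathbf B_c(\eta_I(x)|\tilde q(x))\le s$. Therefore

$$\mathbf E_\xi\sum_{I\text{ light}}\ell_I\le U+\sum_j\omega(C_j)\,b_j(\hat\theta_j).$$

Finally, hold the sample fixed and let $\hat q(x)$ be the lower median of $\tilde q(x)$ over the tree and $\xi$. Lemma 1, together with (4), (6) and (10), gives

$$\mathcal B_\omega(\hat q)\le C\rho\,U\,(L+\mathbf E_{\rm tree}Z)\qquad\text{for all }\omega\in\mathcal W .$$

The right side does not depend on $\omega$. The tree is independent of the sample, so $\mathbf E_{\rm tree}Z$ has expectation at most one. $\square$

## 9 The largest possible gain from tailoring

**Corollary:** *For every model with known predictor distribution and every finite family of rules, $T_n\le r\le1/3$ implies*

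$$S_{2n}\le C\log(1/r)\,\big(r+\min\{r^{1/2}n^{-1/4},\ r^{4/5}\}\big).$$

*Fix $a>1/2$ and put $r=n^{-a}$ and $\gamma=\min\{(2a-1)/4,\ a/5\}$. There are constants $\kappa_a,\kappa_a'>0$ such that, for all large $n$,*

$$\kappa_a\,\frac{n^\gamma}{(\log n)^{1/4}}\ \le\ \sup\frac{S_{2n}}r\ \le\ \kappa_a'\,n^\gamma\log n,$$

*where the supremum is over all such models and families with $T_n\le r$.*

**Proof:** Use $n$ observations to obtain tailored estimates with $\mathbf ER\le2r$ throughout the model, so that $\mathbf E\rho\le3$. Condition on these observations and apply Theorem 2(b), or Theorem 2(c) with the other $n$ observations. This gives the upper bounds.

For the lower bound, apply Theorem 1 with sample size $2n$ and the largest power of two $k$ that satisfies (2). $\square$

One may also judge each rule by its own minimax risk, taking the maximum over rules outside the expectation. Theorem 1 is already stated in that form. Theorem 2(a) also applies, with the pair (training sample, $x$) in the role of the predictor. Hence, if every rule has minimax excess risk at most $r$, one estimator has expected excess risk at most $C(rL)^{3/4}$ under each rule. This needs neither additional data nor knowledge of $\mu$. For this second criterion we have not closed the gap between the exponents $3/4$ and $4/5$.

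## 10 Summary and Discussion

Model bias is not the only reason to tailor. Even under a correct model, the data may leave the classification undecided at many costs, and different rules may need these decisions made in incompatible ways.

The examples explain the exponents. A gain of $k$ comes from rules that spread their weight over $k$ of $k^2$ costs. Fitting the costs into the unit interval requires $rk^5\lesssim1$. Hiding the truth from the data requires $nr^2k^4\lesssim1$, up to a logarithm. Theorem 2 shows that no other model with known predictor distribution, and no other finite family of rules of mass at most one, escapes these two constraints.

Some questions remain. The logarithmic factors do not match, and parts (b) and (c) of Theorem 2 assume that $\mu$ is known. The merging procedures are statistical constructions, and we make no claim about their computational cost. Proposition 1 shows a polynomial gain among the standard rules, but we do not know the largest gain when the weight functions are restricted to the Beta family.
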